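# A Short Proof of Differentiability in Concave Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Kaňková (1980) proved that the expected optimal value of a concave second-stage problem is differentiable at interior first-stage decisions. Her assumptions are, in brief, that the problem is feasible, bounded and jointly concave in its variable and a parameter, and that this parameter has an absolutely continuous distribution and depends on the decision differentiably, with an integrable Lipschitz constant.

We prove this theorem under the same assumptions, starting from the definition of concavity. One inequality bounds the first-order remainder of a concave function by a sum of second differences, and the integral of that sum cancels outside a thin boundary layer. Rademacher's theorem, Fubini's theorem and subgradients are not needed.

## I. Introduction

The main result on stochastic models in [8] is its Theorem 7, restated below as Theorem 4. It concerns a function $\mathbf E\,v(h(u,\xi))$, where $v$ is a concave optimal value function. The linear case is treated in [7], convex integrands in [2], and the form of the gradient in a special nonlinear case in [9]. The integrand considered here need not be concave in $u$.

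The proof in [8], like the shortest later proof known to us, combines three results:

1. A concave function is Lipschitz on compact subsets of the interior of its domain [14, Theorem 10.4].
2. It is differentiable almost everywhere ([12], [14, Theorem 25.5]).
3. An integrand which has an integrable Lipschitz constant, and is almost surely differentiable at a point, may be differentiated there under the expectation [15, Chapter 7].

The difficulty lies in the second result. It is usually deduced from Rademacher's theorem, for which see [4] or [10]. The classical direct proof shows that there are only countably many corners on each line, applies Fubini's theorem to the set of corners, and then passes from partial to total derivatives. The recent geometric proof in [1, Corollary 3.6] gives more, but uses inscribed balls, metric projections and Hausdorff measure.

We assume none of the three results. A single inequality (Lemma 1) gives both the Lipschitz estimate and the passage to total derivatives. A single change of variable (relation (7)) replaces the study of corners and Fubini's theorem. These two steps are the simplification. The concavity of $v$ and the final use of dominated convergence are standard, and are written out in full.

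The devices involved have earlier sources. Estimating a convex function by its values at the points $\pm te_j$, and then reflecting, is the textbook way from partial to total derivatives (cf. [13]). Hirsch [5, Appendix A] uses the same points for second derivatives, together with maximal functions and Fubini's theorem. Symmetric second differences are a familiar test of differentiability [11]. Shifting a difference quotient under an integral is a step in the usual proof of Rademacher's theorem [4]. There it identifies derivatives already known to exist, whereas here it proves their existence. We have not seen this combination in print, and it is all that we claim.

For completeness we also derive the continuity theorems of [8] (its Theorems 1, 2, 4 and 5). That argument is classical (cf. [3], [6]) and is not used for differentiability. Two examples close the paper.

## II. Deterministic Models

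### 1. FORMULATION OF THE PROBLEM

Given a non-empty set $X\subset\mathbb R^n$ and real functions $F,F_1,\dots,F_l$ on $\mathbb R^n\times\mathbb R^m$, put

$$K(y)=\{x\in X: F_i(x,y)\ge 0,\ i=1,\dots,l\},\qquad v(y)=\sup_{x\in K(y)}F(x,y).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and $A(\varepsilon)$ for the open Euclidean $\varepsilon$-neighbourhood of a set $A$. In $\mathbb R^m$ we also use the norm $|d|=\sum_j|d_j|$, the coordinate vectors $e_1,\dots,e_m$ and the Lebesgue measure $\lambda$. Differentiability means total (Fréchet) differentiability.

### 2. AUXILIARY ASSERTIONS

In this section $v$ is any concave function on an open convex set $W\subset\mathbb R^m$ with $|v|\le M$. For $y\in W$ the slope

$$q_j(y,t)=\frac{v(y+te_j)-v(y)}{t},\qquad t\ne0,$$

is non-increasing in $t$. Hence, whenever $t>0$ and all the points $y\pm te_j$ lie in $W$,

$$q_j(y,t)\ \le\ p_j(y):=\lim_{\tau\downarrow0}q_j(y,\tau)\ \le\ q_j(y,-t),\tag{2}$$

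and the sum

$$S(y,t)=\sum_{j=1}^m\,[\,q_j(y,-t)-q_j(y,t)\,]\tag{3}$$

is non-negative and non-decreasing in $t$. With $p=(p_1,\dots,p_m)$, define the remainder

$$R(y,d)=v(y)+p(y)\cdot d-v(y+d).\tag{4}$$

**Lemma 1.** Let $t=|d|>0$ and $y\pm te_j\in W$ for all $j$. Then

$$|R(y,d)|\le t\,S(y,t).\tag{5}$$

*Proof.* By (2), the $2m$ numbers

$$R(y,te_j)=t\,[p_j(y)-q_j(y,t)],\qquad R(y,-te_j)=t\,[q_j(y,-t)-p_j(y)]$$

are non-negative, and their sum is $tS(y,t)$. The function $R(y,\cdot)$ is convex, and both $d$ and $-d$ are convex combinations of the points $\pm te_j$. So $R(y,\pm d)\le tS(y,t)$. Since $R(y,0)=0$, convexity also gives $R(y,d)\ge-R(y,-d)\ge -tS(y,t)$. □

As $S(y,t)$ stays bounded when $t\downarrow0$, (5) shows that $v$ is continuous on $W$.

Now let $Y\subset W$ be compact. Choose $\varepsilon>0$ with $Y(2\varepsilon)\subset W$ and put $L=2M/\varepsilon$. For $y\in Y$ we have $|q_j(y,\pm\varepsilon)|\le L$, so by monotonicity

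$$|q_j(y,\pm t)|\le L,\qquad |p_j(y)|\le L,\qquad S(y,t)\le 2mL\qquad(y\in Y,\ 0<t\le\varepsilon).\tag{6}$$

The functions $p$ and $S(\cdot,0+)$ are Borel on $Y$, being pointwise limits of continuous functions.

**Lemma 2.**

a) $|R(y,d)|\le 2mL|d|$ whenever $y\in Y$ and $y+d\in W$.

b) For $\lambda$-almost every $y\in Y$, $R(y,d)=o(|d|)$ as $d\to0$.

*Proof.* a) For $|d|\le\varepsilon$ use (5) and (6). For $|d|>\varepsilon$ we have $|R(y,d)|\le 2M+L|d|\le 2L|d|$.

b) Let $0<t\le\varepsilon$. Since $q_j(y,-t)=q_j(y-te_j,t)$, a translation gives

$$\int_Y S(y,t)\,dy=\sum_{j=1}^m\Big(\int_{Y-te_j}-\int_Y\Big)\,q_j(y,t)\,dy\ \le\ 2mL\,\lambda\big(Y(2t)\setminus Y\big).\tag{7}$$

Indeed, the integrals over the common part of $Y-te_j$ and $Y$ cancel. The two remaining sets have equal measure, one of them lies in $Y(2t)\setminus Y$, and on both $|q_j(\cdot,t)|\le L$ by (6).

Because $Y$ is compact, the right side of (7) tends to $0$ with $t$. As $0\le S(y,0+)\le S(y,t)$, it follows that $S(y,0+)=0$ almost everywhere in $Y$. Now apply (5). □

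### 3. ASSERTIONS

We return to the function $v$ defined by (1).

**Theorem 1.** Let $X$ and $W\subset\mathbb R^m$ be convex. Suppose that $F,F_1,\dots,F_l$ are concave on $X\times W$, that $|F|\le M$ there, and that $K(y)\neq\emptyset$ for all $y\in W$. Then $v$ is concave on $W$, and $|v|\le M$ there.

*Proof.* The bound is immediate. Let $y,y'\in W$, $x\in K(y)$, $x'\in K(y')$ and $0<\alpha<1$. By concavity of the $F_i$, the point $\alpha x+(1-\alpha)x'$ lies in $K(\alpha y+(1-\alpha)y')$. Concavity of $F$ then gives

$$v(\alpha y+(1-\alpha)y')\ge\alpha F(x,y)+(1-\alpha)F(x',y').$$

Take the supremum over $x$ and $x'$. □

The next statement contains Theorems 1 and 2 of [8].

**Theorem 2.** Let $X$ be compact and convex, let $Y\subset\mathbb R^m$ be compact, and let $F,F_1,\dots,F_l$ be continuous on $X\times Y$. Suppose that for every $y\in Y$ the set $K(y)$ is non-empty and one of the following holds:

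(A) The functions $F_i(\cdot,y)$ are concave on $X$, and all are positive at some common point $\hat x\in X$.

(B) The functions $F_i(\cdot,y)$ are differentiable on a neighbourhood of $X$, and $X$ contains every point of $\mathbb R^n$ at which all of them are non-negative. At each $x\in K(y)$, the gradients of those which vanish at $x$ are linearly independent.

Then $v$ is uniformly continuous on $Y$.

*Proof.* Let $x\in K(y)$. In case (A) put $a=\hat x-x$. In case (B) choose $a$ with $\nabla_xF_i(x,y)\cdot a=1$ for all $i$ such that $F_i(x,y)=0$. In both cases, for small $t>0$, all the values $F_i(x+ta,y)$ are positive and $x+ta\in X$.

Consequently, for real $c$, we have $v(y)>c$ exactly when some $x\in X$ satisfies $F(x,y)>c$ and $F_i(x,y)>0$ for all $i$. So $\{y\in Y:v(y)>c\}$ is a union of sets open in $Y$.

The supremum in (1) is attained. So $\{y\in Y:v(y)\ge c\}$ is the projection of the compact set $\{(x,y)\in X\times Y: F\ge c,\ F_1\ge0,\dots,F_l\ge0\}$, and is closed. Thus $v$ is continuous on the compact set $Y$. □

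## III. Stochastic Models

### 1. FORMULATION OF THE TWO-STAGE PROBLEM

Let $U\subset\mathbb R^r$ be the set of first-stage decisions, and let $\xi$ be a random vector which lies in $Z\subset\mathbb R^s$ with probability one. After discarding a null event, we may assume that it always does. A mapping $h:U\times Z\to\mathbb R^m$ supplies the parameter of the second-stage problem (1). The first-stage problem is to maximize

$$\Phi(u)=\mathbf E\,v(h(u,\xi)),\qquad u\in U.\tag{8}$$

In the notation of [8], $\Phi(u)=\mathbf E\,\varphi(u,\xi(\omega))$.

### 2. CONTINUITY OF THE FUNCTION $\Phi$

The following statement contains Theorems 4 and 5 of [8].

**Theorem 3.** Let $U,Z$ be compact, let $h(u,z)=(z,u)$, and let the assumptions of Theorem 2 hold with $Y=Z\times U$. Then $\Phi$ is continuous on $U$.

*Proof.* We have $|\Phi(u)-\Phi(u')|\le\sup_{z\in Z}|v(z,u)-v(z,u')|$, and $v$ is uniformly continuous by Theorem 2. □

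### 3. DIFFERENTIABILITY OF THE FUNCTION $\Phi$

As in [8], split the parameter as $y=(y_1,y_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, with $m=m_1+m_2$, so that $F=F(x,y_1)$ and $F_i=F_i(x,y_2)$. Write $h=(h_1,h_2)$ accordingly.

**Theorem 4** (Kaňková [8, Theorem 7]). Let $X$ and $U$ be convex. For $k=1,2$, let $Y_k\subset\mathbb R^{m_k}$ be compact and convex, and let $h_k:U\times Z\to\operatorname{int}Y_k$ be continuous, and differentiable in $u$ for every $z\in Z$. Assume the following, for some $\varepsilon_0>0$:

1. $F$ is concave and bounded on $X\times Y_1(\varepsilon_0)$, each $F_i$ is concave on $X\times Y_2(\varepsilon_0)$, and $K(y)\ne\emptyset$ whenever $y_2\in Y_2(\varepsilon_0)$.
2. For each $u\in U$, the distribution of $h(u,\xi)$ is absolutely continuous with respect to $\lambda$.
3. There are functions $g_1,g_2$ with finite expectations $\mathbf E\,g_k(\xi)$ such that
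$$\|h_k(u,z)-h_k(u',z)\|\le g_k(z)\,\|u-u'\|\qquad(u,u'\in U,\ z\in Z,\ k=1,2).$$

Then $\Phi$ is differentiable at every $u\in\operatorname{int}U$. With $p$ as in (2), its gradient is

$$\nabla\Phi(u)=\mathbf E\,\big[D_uh(u,\xi)^{\mathsf T}\,p(h(u,\xi))\big].\tag{9}$$

*Proof.* By Theorem 1, $v$ is bounded and concave on $W=Y_1(\varepsilon_0)\times Y_2(\varepsilon_0)$. So Section II.2 applies with $Y=Y_1\times Y_2$. In particular $v$ is continuous, and (8) is well defined.

Fix $u\in\operatorname{int}U$. For small $w\in\mathbb R^r$ put

$$\eta=h(u,\xi),\qquad d_w=h(u+w,\xi)-\eta,\qquad J=D_uh(u,\xi),\qquad G=\sqrt m\,\big(g_1(\xi)+g_2(\xi)\big).$$

Assumption 3 gives $|d_w|\le G\|w\|$. The columns of $J$ are limits of difference quotients, so $J$ is measurable, and $|Jw|\le G\|w\|$. By (6), the expectation in (9) therefore exists. By (4),

$$v(\eta+d_w)-v(\eta)-p(\eta)\cdot Jw\;=\;p(\eta)\cdot(d_w-Jw)-R(\eta,d_w).\tag{10}$$

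The first term on the right is $o(\|w\|)$ as $w\to0$, by the definition of $J$. By assumption 2, $\eta$ almost surely avoids the exceptional set of Lemma 2b. Since $|d_w|\le G\|w\|$, the second term is then $o(\|w\|)$ too.

By (6) and Lemma 2a, the right side of (10) is at most $2(m+1)LG\|w\|$ in absolute value, and $\mathbf E\,G<\infty$. Divide (10) by $\|w\|$ and apply dominated convergence along an arbitrary sequence of non-zero vectors $w\to0$. This gives

$$\Phi(u+w)-\Phi(u)-\mathbf E\,[J^{\mathsf T}p(\eta)]\cdot w=o(\|w\|).\qquad\square$$

**Remark.** The differentiability of $h$ and assumption 2 were used only at the point $u$ under consideration. The convexity of $U$ was not used.

### 4. EXAMPLES

**Example 1.** Theorem 4 implies, in turn, that the integral in (7) tends to zero over cubes. So the central step of our proof is no stronger than the theorem requires.

Let $f$ be bounded and concave on $Y_1(\varepsilon_0)$, and let $Q\subset\operatorname{int}Y_1$ be a closed cube. Take $X=\{0\}$, $F=f(y_1)$, $l=1$, $F_1=0$ and $Y_2=[-1,2]$. Let $\xi=(\xi_1,\xi_2)$ be uniform on $Z=Q\times[0,1]$, let $U$ be a small ball about $0\in\mathbb R^{m_1}$, and put $h(u,z)=(z_1+u,z_2)$.

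Theorem 4 says that $\Phi(u)=\mathbf E f(\xi_1+u)$ is differentiable at $0$. Hence, with $S$ formed from $f$,

$$\mathbf E\,S(\xi_1,t)=\frac1t\sum_{j=1}^{m_1}\big[2\Phi(0)-\Phi(te_j)-\Phi(-te_j)\big]\longrightarrow0\qquad(t\downarrow0).$$

By Lemma 1, $f$ is then differentiable almost everywhere in $Q$.

**Example 2.** Assumption 2 has to concern the joint distribution of $h_1$ and $h_2$. Take

$$X=[-4,4],\quad Y_1=Y_2=[-3,3],\quad U=Z=[-1,1],\quad\varepsilon_0=1,$$

$$F=\min(x,y_1),\quad l=1,\quad F_1=y_2-x,\quad h(u,z)=(z+u,z),$$

and let $\xi$ be uniform on $Z$. Each $h_k(u,\xi)$ has a density, and every hypothesis of Theorem 4 other than assumption 2 holds. But $v(y)=\min(y_1,y_2)$ on $Y_1\times Y_2$, so $\Phi(u)=\min(u,0)$, which is not differentiable at $0$.
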